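# The Price of Hidden Activity in Bandits With Cool-Down Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$-armed bandits in which every success switches the arm off for at most $D$ rounds, and the agent cannot tell an inactive arm from an unlucky pull. Regret is measured against the policy that maximizes total reward. For fixed but unknown cool-down durations, the minimax regret at long horizons is $\tilde\Theta(\sqrt{MT})$. Our main result concerns random durations with unknown laws. Under a standard ageing condition, the minimax regret is $\tilde\Theta(M\sqrt T)$ whenever $D\ge M$ and $T$ exceeds a polynomial in $D$. If each duration is announced after it has expired, the rate returns to $\tilde\Theta(\sqrt{MT})$. Never seeing the active state therefore costs a factor $\sqrt M$, up to logarithms. For arbitrary laws we obtain long-horizon regret $\tilde O(DM\sqrt T)$.

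## 1 Introduction

In many sequential decision problems, using an option makes it unavailable for a while. Blocking bandits (Basu et al., 2019) disable an arm for a fixed time after each pull, and Atsidakou et al. (2021) allow this time to be random. In recharging and recovering bandits (Kleinberg & Immorlica, 2018; Simchi-Levi et al., 2021), the mean reward depends on the time since the last pull. In all these models the agent sees the state of every arm, and the cited guarantees are relative to an approximation of the optimum.

Zhu & Liu (2025) introduced a model in which a *success* triggers the cool-down and the active state is not shown. A channel may be busy, for example, and a transmission on a busy channel looks like any other failure. For fixed durations, they bound the regret against the best arm that is active along the learner's own trajectory. Two questions remain. Can the agent learn to earn as much as the best policy? And how much does the hidden state cost? The second question matters most for random durations, since a fixed duration, once learned, determines the state.

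Existing results on hidden states do not answer these questions. Ortner et al. (2012) assume that a pull reveals the arm's state. Hira et al. (2026) compete with the best single arm. Bounds against the optimal policy include $\tilde O(T^{2/3})$ for partially observed Markov decision processes (Xiong et al., 2022), $\tilde O(\sqrt T)$ with a known observation model (Russo et al., 2025), and $\tilde O(\sqrt T)$ Bayesian regret for restless bandits (Jiang et al., 2023). These three require all transition probabilities to be positive, which fails for a countdown.

### 1.1 Contributions

1. We determine the long-horizon minimax regret for hidden random cool-downs. It is $\tilde\Theta(M\sqrt T)$, with no dependence on $D$ in the leading term. The upper bound needs no mixing or identifiability assumption.
2. On the same instances and against the same benchmark, announcing expired durations lowers the rate to $\tilde\Theta(\sqrt{MT})$.
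3. In the original model of Zhu & Liu (2025), the rate against the optimal policy is also $\tilde\Theta(\sqrt{MT})$. The factor $\sqrt M$ thus appears only when durations are both random and hidden.

### 1.2 Problem Formulation

There are $M\ge2$ arms, all initially active. In round $t$ the agent pulls an arm $k_t$ and observes only the reward $X_t\in\{0,1\}$. Each arm has an unknown parameter $\theta=(p,f)$. An active arm succeeds with probability $p\in(0,1]$, and an inactive arm gives $0$. A success in round $t$ makes the arm inactive in rounds $t+1,\dots,t+l$. The duration $l\in\{0,\dots,D\}$ is drawn independently, with tail $f(a)=\mathbf P(l\ge a)$. The agent knows $M$, $D\ge1$ and the horizon $T\ge3$. We write $L=\log T$.

A law is *new better than used* (NBU; Barlow & Proschan, 1975) if
$$f(a+b)\le f(a)f(b)\qquad\text{for all }a,b\ge0 .$$
This says that a cool-down in progress is stochastically no longer than a fresh one. It holds for fixed durations, for all log-concave tails, and for every law supported on a set $\{n,\dots,2n+1\}$. We set $\kappa=1$ for the NBU class and its subclasses, and $\kappa=D+1$ for the class of all laws.

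Let $\mathrm{OPT}(T)$ be the largest expected reward of a policy that knows all parameters and observes only rewards. The regret is
$$R(T)=\mathrm{OPT}(T)-\mathbf E\sum_{t=1}^TX_t .$$

Always choosing a best active arm does not make this regret small. Take three arms with $p=1$ and durations $3,3,1$. The repeated order $1,2,3$, followed by a round with no active arm, always makes such a choice and earns $3/4$ per round. The repeated order $1,3,2,3$ earns $1$. This example is adapted from Basu et al. (2019).

### 1.3 Technical Challenges

**Exponentially Many Histories:** The chance of a success depends on the times of all failures since the last success. It cannot be estimated separately for each history.

**Censoring by Success:** Pulls at a given age occur only if earlier pulls failed. After a success, the agent never sees which later pulls it would have made, and these depend on the other arms. Empirical frequencies are therefore biased estimates of $f$.

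**Paying for the Dimension Twice:** A likelihood analysis pays for the $D$ unknown values of $f$ once in the confidence radius and again when summing over time. A sharp bound needs separate tests for each age, with logarithmic confidence levels.

## 2 Algorithms

All three algorithms plan optimistically in epochs, following Jaksch et al. (2010). They use a finite subset $\Theta$ of the parameter class, with $p\in[T^{-2},1-T^{-2}]$ throughout $\Theta$. We choose $\Theta$ so that every parameter is within $T^{-2}$ of one of its elements, both in $p$ and in the total variation of the law. This is possible with $\log|\Theta|=O(DL)$.

### 2.1 Planning With Known Parameters

The *age* of an arm is the number of rounds since its last success, capped at $D+1$. An arm that has never succeeded has age $D+1$. Its *record* consists of its age and, if the age is at most $D$, the ages of its pulls since that success. The *state* $s$ lists all records. We write $s^{k,1}$ and $s^{k,0}$ for the next state after a success and a failure of arm $k$.

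For $\theta\in\Theta$, let $S>0$ be the probability that all recorded pulls fail, with $S=1$ if there are none. At age $a$ the arm is inactive with conditional probability $f(a)/S$. A pull therefore succeeds with probability
$$h=p-pf(a)/S. \tag{1}$$
A failure multiplies $S$ by $1-h$, provided the next age is at most $D$.

A *model* is an element of $\Theta^M$. By Lemma 1 below, each model has a gain $g$ and a function $V$ with
$$g+V(s)=\max_k\{V(s^{k,0})+h_k(s)c_k(s)\},\qquad c_k(s)=1+V(s^{k,1})-V(s^{k,0}). \tag{2}$$
Let $\pi(s)$ be a maximizing arm.

At the start of an epoch, each algorithm picks an admissible model of largest gain and follows its policy $\pi$. If there is none, it follows an arbitrary model for one round. We call the chosen model the *acting model* and mark its quantities with a tilde.

### 2.2 Fixed Cool-Down Durations

**Algorithm 1.** For each arm, let $u$ be the least age at which it has succeeded, initially $D+1$. Call a pull *safe* if its age is at least the current $u$. Let $N$ count safe pulls and $n_a$ count pulls at age $a$, both rounded down to a power of two. Let $\hat p$ be the mean of the first $N$ safe pulls. A rate $p'$ and duration $l'$ are admissible if
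$$|p'-\hat p|\le\sqrt{2L/N}\qquad\text{and}\qquad p'n_a\le4L\ \text{ for all }l'<a<u .$$
Constraints with no samples are omitted. A new epoch starts whenever some $u$, $N$ or $n_a$ changes.

### 2.3 Hidden Random Cool-Down Durations

**Age Weights**

Fix a model and an arm $k$. Let $\omega$ be a function on states that vanishes unless $\pi(s)=k$. Define $G=G[\omega]$ to be $0$ when arm $k$ has age $D+1$. At smaller ages, define it by downward recursion:
$$G(s)=\begin{cases}(p-h_k(s))\,\omega(s)+(1-h_k(s))\,G(s^{k,0})&\text{if }\pi(s)=k,\\ h_j(s)\,G(s^{j,1})+(1-h_j(s))\,G(s^{j,0})&\text{if }\pi(s)=j\ne k,\end{cases} \tag{3}$$
where $p$ is the model's rate for arm $k$. Put
$$q[\omega](s)=\mathbf 1\{\pi(s)=k\}\big(\omega(s)+G[\omega](s^{k,0})\big).$$
Working downward in age, there is a unique $w^k$ with $q[w^k]=c_k/\kappa$ on $\{\pi=k\}$. For $1\le a\le D+1$ and $\sigma\in\{0,T^{-3},2T^{-3},\dots,1\}$, set
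$$\omega^{k,a,\sigma}=w^k\,\mathbf 1\{\text{arm $k$ has age $a$ and }S\le\sigma\},\qquad q^{k,a,\sigma}=q[\omega^{k,a,\sigma}].$$
A subscript $t$ on these weights means evaluation at the state $s_t$ under the acting model.

**Decision Making**

Set $\beta=DL^2$, $Q=MD^6L^3$ and $\eta=1/(D\sqrt Q)$.

**Algorithm 2.** In a warm-up, pull each arm $\lceil L/\eta^2\rceil$ times, preceding each of these pulls by $D$ pulls of another arm. Let $\hat p$ be the mean reward of these samples. Number the remaining rounds from $1$.

After round $\tau$, let $\hat\theta\in\Theta$ maximize the likelihood of arm $k$'s rewards since the warm-up. Define
$$\Delta_\tau(\theta',\theta'')^2=\sum_{t\le\tau:\,k_t=k}\Big(\sqrt{1-h'_t}-\sqrt{1-h''_t}\Big)^2,$$
$$v^{k,a}_\tau=\sum_{t\le\tau}(q_t^{k,a,1})^2(X_t-\tilde h_t)^2,\qquad b^{k,a}_\tau=L\sqrt{v_\tau^{k,a}}+\sqrt T/D .$$
Let $\mathcal C^k_\tau(\lambda)$ be the set of $\theta'\in\Theta$ that pass the following tests:

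- **(T1)** $|p'-\hat p|\le\eta$.
- **(T2)** $\Delta_\tau(\theta',\hat\theta)\le\lambda\sqrt\beta$.
- **(T3)** $\big|\sum_{t\le\tau}q_t^{k,a,\sigma}(h'_t-X_t)\big|\le\lambda b_\tau^{k,a}$ for all $a$ and $\sigma$.

The admissible models are $\prod_k\mathcal C^k_\tau(1)$. An epoch ends as soon as the acting model leaves $\prod_k\mathcal C^k_\tau(5)$.

### 2.4 Announced Cool-Down Durations

For comparison, suppose that a duration triggered in round $t$ is announced at the end of round $t+D$. It has expired by then, so the announcement changes neither (1) nor $\mathrm{OPT}(T)$.

**Algorithm 3.** Modify Algorithm 2 by dropping the warm-up, (T1) and (T3). For each arm, count the successes and the pulls made while it was active, using only rounds at least $D+1$ rounds old. Round these counts down to powers of two, $n$ and $N$. Form $\hat f$ from the first $n$ durations and $\hat p$ from the first $N$ active pulls. In addition to (T2), require
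$$|p'-\hat p|\le L/\sqrt N,\qquad\max_a\Big|\sqrt{f'(a)}-\sqrt{\hat f(a)}\Big|\le L/\sqrt n . \tag{4}$$
An epoch also ends whenever some $n$ or $N$ changes.

## 3 Additional Concepts

### 3.1 The Value of a Success

The number $c_k(s)$ is the worth of a success after accounting for the cool-down it triggers.

**Lemma 1.** *For every model, (2) has a solution with $g\in[0,1]$ and $-D\le V\le0$ such that*
$$0\le c_k\le\kappa,\qquad0\le w^k\le1,\qquad0\le G[w^k]\le1 .$$

By linearity, all the weights $q^{k,a,\sigma}$ are nonnegative and
$$\sum_{a=1}^{D+1}q^{k,a,1}=\mathbf 1\{\pi=k\}\,c_k/\kappa\le1. \tag{5}$$
The value of each success is thus divided among the ages without cancellation.

### 3.2 Local Residuals

Let $\theta$ be an arm's true parameter and $\theta'$ a candidate. The error $h'-h$ at age $a$ involves $f'$ at all recorded ages. Inserting the *true* $S$ into the candidate's formula (1) gives the *local residual*
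$$\rho=p'-\frac{p'f'(a)}S-h=(p'-p)+\frac{pf(a)-p'f'(a)}S. \tag{6}$$
At a fixed age, $\rho$ is linear in just two unknown numbers. The agent cannot compute it. However, Lemma 7 shows that $\sum_tq_t(h'_t-h_t)$ agrees with $\sum_t\omega_t\rho_t$ up to clipping and products of errors. This cancellation is in the spirit of the augmented estimators for missing data of Robins et al. (1994).

## 4 Theoretical Results and Comparisons

Below, $C$, $c$ and $T_0$ are positive absolute constants. We use the classical fact that for $T\ge M$, every algorithm has regret at least $c\sqrt{MT}$ on some Bernoulli bandit (Auer et al., 2002). Taking all durations equal to zero, this lower bound applies in each of our settings.

### 4.1 Fixed Cool-Down Durations

**Theorem 1.** *For fixed unknown durations, Algorithm 1 satisfies*
$$R(T)\le C\big(\sqrt{MTL}+MD^2L^2\big).$$

**Remark 1** (Comparison with Zhu & Liu, 2025). The model and feedback are theirs. Their logarithmic bounds depend on the gaps between arms and use the best active arm as benchmark. Theorem 1 is uniform over instances and uses the optimal policy.

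### 4.2 Hidden Random Cool-Down Durations

**Theorem 2** (Lower Bound). *If $T\ge\max(T_0,M^4)$, then for every algorithm there is an NBU instance with*
$$R(T)\ge c\min(M,D)\sqrt T .$$

**Theorem 3** (Upper Bound). *Algorithm 2 satisfies*
$$R(T)\le C\kappa\big(M\sqrt T\,L^3+M^2D^9L^4\big),$$
*where $\kappa=1$ for NBU laws and $\kappa=D+1$ for arbitrary laws.*

**Remark 2** (Comparison with general methods). The number of states is exponential in $M$ and $D$, so tabular bounds are exponential too. Test (T2) follows optimistic maximum likelihood (Liu et al., 2022), whose guarantees concern episodic problems with revealing observations. Here it controls only second-order errors. The leading term comes from (T3).

**Sketched proof of Theorem 3:** Optimism reduces the regret to $\sum_tc_t(\tilde h_t-h_t)$, which (5) splits by age. Lemma 7 turns each part into a sum of local residuals. These are two-dimensional, so age $a$ of arm $k$ contributes about $\kappa\sqrt{v^{k,a}}$ (Lemma 8). Finally, a success at age $a$ takes $a$ rounds to produce. This leads to $\mathbf E\sum_aa\,v^{k,a}=O(TL)$ (Lemma 9), and Cauchy–Schwarz removes the dependence on $D$.

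### 4.3 The Price of the Hidden State

**Theorem 4.** *With announced durations, Algorithm 3 satisfies*
$$R(T)\le C\kappa\big(\sqrt{MT}\,L+M^2D^7L^4\big).$$

**Corollary 1.** *For $D\ge M$ and $T\ge\max(T_0,D^{20})$, the minimax regrets are as follows, up to powers of $\log T$.*

| Durations | Feedback | Minimax regret |
|---|---|---|
| Fixed | Rewards only | $\sqrt{MT}$ |
| Random, NBU | Rewards and expired durations | $\sqrt{MT}$ |
| Random, NBU | Rewards only | $M\sqrt T$ |

## 5 Further Discussions

These results are statistical. The algorithms search a finite model class and solve (2), which takes exponential time. As in the tabular bounds of Azar et al. (2017), the rates are sharp only after a polynomial burn-in. Ours is large, and we have not optimized it. We do not determine the rate for $1\ll D\ll M$, or whether arbitrary laws require the full factor $D$.

## 6 Conclusion

The optimal policy of a bandit with hidden cool-downs can be learned with square-root regret, whatever the laws of the bounded durations. For NBU laws with $D\ge M$, the long-horizon cost of the hidden state is a factor $\sqrt M$, up to logarithms. This cost disappears when the durations are fixed or are revealed afterwards.

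## A Regret Analysis

### A.1 Preliminaries

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We write $\mathbf E_t$ for expectation given the observations before round $t$.

In each upper bound, we may assume that $T$ exceeds a large constant multiple of the additive term, since otherwise $R(T)\le T$ suffices. We may also assume that the true model lies in $\Theta^M$. Indeed, under any policy, an instance and its approximation in $\Theta^M$ can be coupled to agree with probability at least $1-2/T$. The replacement therefore changes the regret by $O(1)$.

**Lemma 2** (Freedman, 1975). *Let $\xi_t$ be martingale differences with $|\xi_t|\le2$, and let $\nu\in(0,1/2]$. With probability at least $1-2\zeta$, for all $\tau$,*
$$\Big|\sum_{t\le\tau}\xi_t\Big|\le\nu\sum_{t\le\tau}\mathbf E_t\xi_t^2+\frac{\log(1/\zeta)}\nu .$$
*In particular, for adapted $Z_t\in[0,1]$, with the same probability each of $\sum_{t\le\tau}Z_t$ and $\sum_{t\le\tau}\mathbf E_tZ_t$ is at most twice the other plus $4\log(1/\zeta)$.*

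The next lemma is an eluder bound (Russo & Van Roy, 2013). Its proof uses the barycentric spanners of Awerbuch & Kleinberg (2008).

**Lemma 3.** *For $i\le n\le T$, let $z_i\in[-1,1]^2$ and $\xi_i\in\mathbb R^2$ with $\|\xi_i\|_1\le2T^2$. Let $\psi_i:[0,\infty)\to[0,2]$ be nondecreasing, with $\psi_i(u)\le u$ and $\psi_i(2u)\le4\psi_i(u)$. If $\sum_{j<i}\psi_j(|\langle\xi_j,z_i\rangle|)\le B$ for all $i$, then*
$$\sum_i\psi_i(|\langle\xi_i,z_i\rangle|)\lesssim(B+1)L .$$

*Proof.* Scan $i=n,\dots,1$ while keeping a basis $(u_1,u_2)$, initially $T^{-3}$ times the standard basis. If $z_i$ has a coefficient of absolute value above $2$, exchange the corresponding basis vector for $z_i$. This at least doubles the absolute determinant, which stays in $[T^{-6},2]$. So there are $O(L)$ exchanges, and each contributes at most $2$ to the sum.

For every other index,
$$\psi_i(|\langle\xi_i,z_i\rangle|)\le16\psi_i(|\langle\xi_i,u_1\rangle|)+16\psi_i(|\langle\xi_i,u_2\rangle|).$$
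Sum this over a run between exchanges. Each basis vector is either some $z_{i'}$ with $i'$ later than the run, or an initial vector. Its sum is at most $B$ in the first case and at most $2$ in the second. ∎

### A.2 Planning

*Proof of Lemma 1.* Temporarily allow the agent to pass, and let $V_\gamma$ be the optimal $\gamma$-discounted value. Fix an arm $k$. Let $s^\circ$ be the state $s$ with the record of arm $k$ reset to age $1$.

**Step 1: shorter cool-downs are better.** Suppose $s$ and $s'$ differ only in arm $k$, and its remaining cool-down is stochastically smaller in $s$. We claim that $V_\gamma(s)\ge V_\gamma(s')$.

From $s$, run an optimal policy for $s'$ on a simulated copy of arm $k$. Let $u_m$ and $u'_m$ be the probabilities that the first $m$ requested pulls fail on the real arm and on the copy. Each is the mean of $(1-p)^N$, where $N$ counts those pulls that come after the cool-down. Hence $u_m\le u'_m$.

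Execute the requests and report failures until the real arm succeeds, say at request $m$. Draw $U$ uniformly from $[u_m,u_{m-1})$. Report a success at the first request $j\ge m$ with $u'_j\le U$, and pass instead of executing requests $m+1,\dots,j$. Given the randomness of the other arms, the request times along the all-failure path are fixed. The first $j$ reports are failures with probability $u_j+(u'_j-u_j)=u_j'$, so the simulation is exact.

At the reported success the copy starts a fresh cool-down. The real arm started its own no later and has not been pulled since, so the construction can be repeated. Each simulated success is matched by a real one that is no later. This proves the claim.

**Step 2: consequences.** The construction still works if the real arm receives an extra initial pull while the simulated policy passes, since this only lowers the $u_m$. Thus pulling is never worse than passing.

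If arm $k$ has age $D+1$ in $s$, then $V_\gamma(s)\le1+V_\gamma(s^\circ)$. To see this, start from $s^\circ$, answer requests for arm $k$ with private coins until the first simulated success, and then apply Step 1.

Let $\top$ be the state in which all ages are $D+1$. Step 1 gives $V_\gamma(s)\le V_\gamma(\top)$, and passing $D$ times gives $V_\gamma(s)\ge V_\gamma(\top)-D$. Take a subsequential limit of $V_\gamma-V_\gamma(\top)$ and $(1-\gamma)V_\gamma(\top)$ as $\gamma\uparrow1$. The limit solves (2), with or without the option to pass, and inherits all these inequalities.

Put $W(s)=1+V(s^\circ)-V(s)$, so that $c_k(s)=W(s^{k,0})$. In general $W\le D+1$. For an NBU law, an arm of age $a\le D$ has at least $b\ge1$ inactive rounds left with probability $f(a-1+b)/S\le f(b)$, because $S\ge f(a-1)$. Step 1 then gives $W\le1$. So $W\le\kappa$ in both cases.

**Step 3: positivity.** Let $G=G[w^k]$. We prove $0\le\kappa G\le W$ by downward induction on the age of arm $k$. At age $D+1$ this is Step 2. Once the inequality holds at $s^{k,0}$, a state with $\pi(s)=k$ satisfies
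$$w^k(s)=W(s^{k,0})/\kappa-G(s^{k,0})\in[0,1].$$
Hence (3) preserves $G\ge0$.

Suppose $\pi(s)=j\ne k$, and let $s'$ be the random next state. Pulling $j$ from $s^\circ$ and using Step 1 gives $g+V(s^\circ)\ge h_j+\mathbf EV((s')^\circ)$. Subtracting $g+V(s)=h_j+\mathbf EV(s')$ yields
$$W(s)\ge\mathbf EW(s')\ge\kappa\,\mathbf EG(s')=\kappa G(s).$$

Suppose $\pi(s)=k$. Passing from $s^\circ$ and using Step 1 gives $g+V(s^\circ)\ge V(s^{k,1})$. Subtracting (2) yields
$$W(s)\ge(1-h_k)c_k(s)=\kappa(1-h_k)\big(w^k(s)+G(s^{k,0})\big)\ge\kappa G(s).$$
The last step uses $1-h_k\ge p-h_k$ and $w^k\ge0$. ∎

From now on, $J$ is the number of epochs. For the pulled arm, $c_t$ is the acting model's value of a success and $\tilde\delta_t=\tilde h_t-h_t$.

**Lemma 4.** *Suppose that the warm-up lasts $T_w$ rounds and that, with probability $1-O(1/T)$, the true model is always admissible. Then*
$$R(T)\le T_w+O(D)+D\,\mathbf EJ+\mathbf E\sum_tc_t\tilde\delta_t .$$

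*Proof.* Telescoping (2) for the true model gives $\mathrm{OPT}(T)\le Tg+D$. For the acting model, (2) gives
$$\tilde g-\mathbf E_tX_t=\mathbf E_t\tilde V(s_{t+1})-\tilde V(s_t)+c_t\tilde\delta_t .$$
The differences $\tilde V(s_{t+1})-\tilde V(s_t)$ sum to at most $D$ in each epoch. Also $\tilde g\ge g$ whenever the true model was admissible. ∎

### A.3 Fixed Cool-Down Durations

*Proof of Theorem 1.* Safe pulls are made on active arms, so their rewards are independent Bernoulli$(p)$ variables. At an age $a>l$, the first $n$ pulls all fail with probability at most $e^{-pn}$. By this bound and Hoeffding's inequality, the true model is always admissible with probability $1-O(1/T)$.

On that event $J\lesssim MDL$. The $i$th safe pull of an arm has $\tilde\delta_t\lesssim\sqrt{L/i}$, so safe pulls contribute $O(\sqrt{MTL})$. If the $i$th pull of an arm at age $a$ is not safe, then $\tilde h_t\lesssim L/i$. Such pulls contribute $O(MDL^2)$. Since $0\le c_t\le1$, Lemma 4 finishes the proof. ∎

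### A.4 Lower Bound

*Proof of Theorem 2.* If $\min(M,D)<2000$, the classical bound suffices. Otherwise put
$$m=\lfloor\min(M,D)/2000\rfloor,\qquad K=100m,\qquad d=20K,\qquad\epsilon=\gamma K/\sqrt T,$$
where $\gamma\le1$ is a small absolute constant. Then $d\le\min(D,T^{1/4})$ and $\epsilon\le1/(90K)$.

**Part 1: the instances.** There are $m$ *special* arms with $p=1$. All other arms have $p=1/2$ and no cool-down. We describe a special arm by $A(a)=1-f(a)$, starting from
$$A_0(a)=\begin{cases}0&a\le10K,\\ d/\big(2d-\min(a,11K+1)\big)&10K<a<d,\\ 1&a\ge d.\end{cases}$$
Let $\mathcal W=\{10K+1,\dots,11K\}$. For $j\in\mathcal W$, obtain $A_j$ by adding $\epsilon$ at the single age $j$. Since $A_0(a+1)-A_0(a)\ge1/(45K)$ on $\mathcal W$, each $A_j$ is nondecreasing. It takes values in $[2/3,0.69]$ on $(10K,d)$. Its law is supported on $\{10K,\dots,20K-1\}$ and so is NBU. Each special arm $k$ receives an independent uniform index $j_k\in\mathcal W$.

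**Part 2: accounting.** A *cycle* of a special arm runs from just after one success through the next. Complete the last cycle by one imaginary pull, at the first age at least $d$ that falls after the horizon. In this proof ages are not capped. Give each cycle the score
$$1-\tfrac12(\text{number of pulls})-\tfrac1{2d}(\text{length}).$$
The expected total reward is $T/2$ plus the sum over special arms of $\mathbf E[\text{successes}-\frac12\text{pulls}]$. For each such arm, the bracket equals its total score plus its total cycle length divided by $2d$. The total length is at most $T+d$.

Condition on the history before a cycle and on the randomness of the algorithm and the other arms. The ages $a_1<\dots<a_r<d\le a_{r+1}$ at which the arm is pulled while it keeps failing are then fixed. With $A(a_0)=0$, the expected score is at most
$$\frac12\sum_{i=1}^r\Big[\big(A(a_i)-A(a_{i-1})\big)\Big(1-\frac{a_i}d\Big)-1+A(a_i)\Big], \tag{7}$$
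with equality if $a_{r+1}=d$.

Call a pull at an age in $(10K,d)$ a *probe*. Under $A_j$, the contributions to (7) are as follows.

- A pull at age at most $10K$ contributes $-1/2$.
- A first probe at age $a$ contributes $\frac12[A_j(a)(2-a/d)-1]$. This lies in $[\epsilon/2,\epsilon]$ for $a=j$, is zero elsewhere in $\mathcal W$, and is nonpositive beyond $\mathcal W$.
- Each later probe contributes at most $-1/8$.

Let $N_j$ count cycles whose first probe is at age $j$, and let $U$ count the later probes actually made. The arm's expected total score is at most $\mathbf E[\epsilon N_j-U/8]$.

**Part 3: an informed policy.** Choose residues $r_k$ modulo $K$ so that the sets $\{r_k,r_k+j_k\}$ are pairwise disjoint. A greedy choice works because $K\ge4m$. First pull arm $k$ in the round of $\{1,\dots,K\}$ congruent to $r_k$, and continue as follows.

- After a success in class $r_k$, probe at age $j_k$.
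- After a success in its other class, probe at the age in $\mathcal W$ that leads to class $r_k$.
- After a failed probe, pull at age $d$.

Since $K$ divides $d$, each arm stays in its own classes and no pulls collide. Fill the remaining rounds with an ordinary arm.

Every cycle has nonnegative expected score. A cycle that does not probe at $j_k$ is followed by one that does with probability at least $2/3$. The first $\lfloor T/d\rfloor-1$ cycles end within the horizon, so for large $T_0$ at least $T/(4d)$ of them probe at $j_k$ in expectation. Each special arm thus has expected score at least $\epsilon T/(8d)$ and total cycle length at least $T-K$.

**Part 4: any learner.** Fix a special arm and the indices of the others. Let $\mathbf P_j$ be the law of the process when this arm uses $A_j$, including $j=0$. The arm has at most $n=3T/d$ cycles. Stop the process when $U$ reaches $u=\lceil8\epsilon n\rceil$, and let $N'_j$ be the count $N_j$ in the stopped process. Then $\epsilon N_j-U/8\le\epsilon N'_j$ on every path.

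A first probe distinguishes at most one $\mathbf P_j$ from $\mathbf P_0$, with conditional divergence $O(\epsilon^2)$. A later probe at age $a$, following a probe at $a'$, succeeds with probability $(A(a)-A(a'))/(1-A(a'))$. This probability is affected only for $j\in\{a,a'\}$. For such $j$ it changes by $O(\epsilon)$ and lies in $[1/(90K),1/10]$, so the divergence is $O(K\epsilon^2)$. The chain rule for the stopped laws gives
$$\frac1K\sum_{j\in\mathcal W}\mathrm{KL}(\mathbf P_0\|\mathbf P_j)\lesssim\epsilon^2(n/K+u)\lesssim\gamma^2,$$
where we used $\epsilon^2n/K\lesssim\gamma^2$ and $\epsilon K\le1$. Since $\sum_jN'_j\le n$, Pinsker's inequality yields
$$\frac1K\sum_{j\in\mathcal W}\mathbf E_jN'_j\le n/K+O(\gamma n)\le n/50$$
for small $\gamma$. The learner's average score on this arm is therefore at most $0.06\,\epsilon T/d$.

Comparing with Part 3, the average regret is at least $m(0.065\,\epsilon T/d-1)$. As $\epsilon T/d=\gamma\sqrt T/20$, the theorem follows. ∎

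### A.5 Hidden Random Cool-Down Durations

#### A.5.1 Notations and Basic Properties

Fix an arm $k$. Unmarked $p,f,S,h$ refer to its true parameter. Primed quantities refer to a *candidate*, which is either a fixed element of $\Theta$ or, in each round, the acting parameter of arm $k$. In every round put
$$y_t=1-S'_t/S_t<1,\qquad\bar y_t=\max(y_t,-1).$$
When $k_t=k$, put $x_t=1-h_t>0$ and $\delta_t=h'_t-h_t$, define $\rho_t$ by (6), and let $\bar\rho_t$ be $\rho_t$ clipped to $[-2,2]$. With $\phi(x,u)=u^2/(x+|u|)$, set
$$e_t=\phi(x_t,\delta_t),\qquad r_t=\min\{1,\phi(x_t,\rho_t)\}.$$
When $k_t\ne k$, set $\delta_t=\rho_t=\bar\rho_t=e_t=r_t=0$.

For the acting candidate we write $\tilde y_t$ and $\tilde\rho_t$ for the clipped values $\bar y_t$ and $\bar\rho_t$. Let $\tilde e_t$ be $e_t$ for the pulled arm and its acting parameter, and put $\mathcal E=\sum_t\tilde e_t$.

Direct calculation gives
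$$\delta^2\le2e,\qquad\tfrac14e\le\big(\sqrt{1-h'}-\sqrt{1-h}\big)^2\le2e,\qquad x\min(1,u^2/x^2)\le2\min\{1,\phi(x,u)\}. \tag{8}$$

At a pull of arm $k$, define $y^+$ by $1-y^+=(1-y)(1-\delta/x)$. This is the value of $y$ after a failure, unless the next age is $D+1$. From (1) and (6),
$$\rho=\delta+(p'-h')y,\qquad xy^+=\delta+(1-h')y=\rho+(1-p')y. \tag{9}$$

**Lemma 5.** *At each pull of arm $k$:*

1. *$\bar\rho=\delta+(p'-h')\bar y+O(\bar y^2)$.*
2. *$x\bar y^+=\delta+(1-h')\bar y+O(e+\bar y^2)$ and $x(\bar y^+)^2\lesssim e+\bar y^2$.*
3. *$r\lesssim e+\bar y^2$ and $e\lesssim r+\bar y^2$.*

*Moreover, for a fixed candidate and any round $t$, summing over the pulls $j$ in the current record,*
$$\bar y_t^2\lesssim D\sum_j\min(1,\delta_j^2/x_j^2),\qquad\bar y_t^2\lesssim D\sum_j\min(1,\rho_j^2/x_j^2). \tag{10}$$

*Proof.* All terms in items 1–3 are bounded, so we may assume $|y|<1/4$. Item 1 is then (9).

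The first claim of item 2 is (9) unless $y^+<-1$. In that case $|\delta|>3x/5$, so every term is $O(|\delta|)=O(e)$. The second claim follows from $|\bar y^+|\lesssim|y|+\min(1,|\delta|/x)$ and (8).

For item 3, note that $0\le p'-h'\le x+|\delta|$. By (9), $|\rho|\lesssim|\delta|+x|y|$ and $|\delta|\lesssim|\rho|+x|y|$. The function $\phi(x,u)$ increases with $|u|$ and satisfies $\phi(x,2u)\le4\phi(x,u)$ and $\phi(x,xy)\le y^2$. Both claims follow.

The first bound in (10) follows from $1-y_t=\prod_j(1-\delta_j/x_j)$ and Cauchy–Schwarz over at most $D$ pulls. For the second, put $Y=y/(1-y)$. By (9),
$$(1-\rho/x)\,Y^+=\frac{1-p'}{1-h'}\,Y+\rho/x,$$
and the coefficient of $Y$ lies in $[0,1]$. Let $Z=\sum_j|\rho_j|/x_j$. If $Z\le1/4$, iterating from $Y=0$ gives $|Y_t|\le4Z/3$ and $|y_t|\le2Z$. So in all cases $|\bar y_t|\lesssim\sum_j\min(1,|\rho_j|/x_j)$. Apply Cauchy–Schwarz again. ∎

#### A.5.2 The Good Event and Squared Errors

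Each statement below holds for all arms and rounds with probability $1-O(1/T)$.

- **The true parameter passes (T1).** This is Hoeffding's inequality.
- **It passes (T2) with $\lambda=1$.** For fixed $\theta'$, the square root of its likelihood ratio to $\theta$, multiplied by $\exp(\Delta_\tau(\theta',\theta)^2/2)$, is a supermartingale. Ville's inequality and a union bound give $\Delta_\tau(\hat\theta,\theta)^2=O(DL)\le\beta$.
- **It passes (T3) with $\lambda=1$.** The conditional variance of $q_t^{k,a,\sigma}(h_t-X_t)$ is at most $\mathbf E_t[(q_t^{k,a,1})^2(X_t-\tilde h_t)^2]$. By Lemma 2 these sum to $O(v^{k,a}_\tau+L)$. There are polynomially many tests in $T$. Lemma 2 with dyadic values of $\nu$ therefore bounds every statistic by $O((Lv_\tau^{k,a})^{1/2}+L)\le b_\tau^{k,a}$.
- **$S_t\ge T^{-2}$.** After each success, the probability of failing long enough for $S$ to drop below $T^{-2}$ is at most $T^{-2}$.

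Let $\Omega$ be the event that these statements hold, together with the applications of Lemma 2 in Lemmas 6 and 7. Those applications use $\log(1/\zeta)=O(DL)$ and hold simultaneously for all arms, tests and candidates. Then $\mathbf P(\Omega^c)=O(1/T)$.

**Lemma 6.** *On $\Omega$:*

1. *Every fixed $\theta'\in\mathcal C^k_\tau(5)$ satisfies $\sum_{t\le\tau}(e_t+r_t+\bar y_t^2)\lesssim D^2\beta$.*
2. *$\mathcal E+DJ\lesssim Q$, and $\sum_t\tilde y_t^2\lesssim Q$ for each arm.*

*Proof.* For item 1, the triangle inequality gives $\Delta_\tau(\theta',\theta)\le6\sqrt\beta$, so $\sum e_t\lesssim\beta$ by (8). By (8) and Lemma 2, the sum of $\min(1,\delta_t^2/x_t^2)$ over failed pulls is also $O(\beta)$. Each failure stays in the record for at most $D$ rounds, and warm-up pulls affect only the first $D$ rounds. Thus (10) gives $\sum\bar y_t^2\lesssim D^2\beta$. Lemma 5(3) then bounds $\sum r_t$.

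For item 2, fix an arm $k$ and an age $a$. The acting parameter in round $t$ belongs to $\mathcal C^k_{t-1}(5)$. Apply Lemma 3 to the pulls at this age, with
$$z_t=\big(\tilde p_t-p,\ pf(a)-\tilde p_t\tilde f_t(a)\big),\qquad\xi_t=(1,1/S_t), \tag{11}$$
and $\psi_t(u)=\min\{1,\phi(x_t,u)\}$. Item 1 supplies $B=O(D^2\beta)$. Summing over ages, the acting candidate has $\sum_tr_t\lesssim D^4L^3$.

Now use (8), Lemma 2 and the second bound in (10). Outside the first $D$ rounds of each epoch, the values $\tilde y_t^2$ of this arm sum to $O(D^6L^3)$. Lemma 5(3), summed over arms, gives
$$\mathcal E\lesssim Q+DJ. \tag{12}$$

It remains to count epochs. If an epoch ends through (T2), then $\Delta(\tilde\theta,\theta)$ has grown from at most $2\sqrt\beta$ to more than $4\sqrt\beta$. The epoch therefore contributes at least $6\beta$ to $\mathcal E$.

If an epoch ends through (T3), regard its acting parameter as a fixed candidate. Then $|\sum q_t\delta_t|$ has grown from at most $2b$ to more than $4b$, and $b$ is nondecreasing in time. So the values $|\tilde\delta_t|$ sum to at least $2\sqrt T/D$ over that epoch.

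Since $\sum_t|\tilde\delta_t|\le\sqrt{2T\mathcal E}$, we obtain
$$J\lesssim1+\mathcal E/\beta+D\sqrt{\mathcal E}\lesssim\mathcal E/\beta+D^2\beta .$$
Substituting into (12) gives $\mathcal E\lesssim Q+\mathcal E/L^2$. As $T$ is large, $\mathcal E\lesssim Q$. The other claims follow. ∎

#### A.5.3 From Tests to Local Residuals

**Lemma 7.** *On $\Omega$, for every test $(k,a,\sigma)$, every candidate and every $\tau$, the weights $\omega_t,q_t$ of that test satisfy*
$$\Big|\sum_{t\le\tau}(q_t\delta_t-\omega_t\bar\rho_t)\Big|\lesssim J+DL+\sum_{t\le\tau}\big(e_t+\tilde e_t+\bar y_t^2+|p'-\tilde p_t||\bar y_t|\big).$$

*Proof.* Let $G=G[\omega^{k,a,\sigma}]\in[0,1]$ for the acting model, and put $\Phi_t=\bar y_tG(s_t)$. Let $\Phi_t^+$ be the same expression at $s_{t+1}$, computed with the model and candidate of round $t$. Then $|\sum_{t\le\tau}(\Phi_t^+-\Phi_t)|\le2J$.

Suppose that $j\ne k$ is pulled. Then $y$ is unchanged, unless the next age is $D+1$, where $G=0$. By (3),
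$$\mathbf E_t\Phi_t^+-\Phi_t=-\bar y_t\tilde\delta_t\big(G(s_t^{j,1})-G(s_t^{j,0})\big)=O(\bar y_t^2+\tilde e_t).$$

Suppose that $k$ is pulled, and write $G^0=G(s_t^{k,0})$. A success resets $y$ to $0$. By Lemma 5(2) and (3),
$$\mathbf E_t\Phi_t^+=\big(\delta+(1-h')\bar y\big)G^0+O(e+\bar y^2),\qquad\Phi_t=\bar y(\tilde p-\tilde h)\omega+\bar y(1-\tilde h)G^0 .$$
Subtract, and use $q=\omega+G^0$ and Lemma 5(1):
$$\mathbf E_t\Phi_t^+-\Phi_t=q\delta-\omega\bar\rho+\bar y\,q\,(\tilde h-h')+\bar y\,\omega\,(p'-\tilde p)+O(e+\bar y^2).$$
By (8), $|\bar y(\tilde h-h')|\lesssim\bar y^2+e+\tilde e$.

In both cases $\mathbf E_t(\Phi_t^+)^2\lesssim e_t+\bar y_t^2$. Sum over $t$ and apply Lemma 2 to $\Phi_t^+-\mathbf E_t\Phi_t^+$ with $\nu=1/2$. ∎

Apply Lemma 7 to the acting candidate with $\sigma=1$, and sum over arms and ages. By (5) and Lemma 6, on $\Omega$,
$$\frac1\kappa\sum_tc_t\tilde\delta_t\le\sum_{k,a}\sum_t\omega_t^{k,a,1}\tilde\rho_t+O(MDQ). \tag{13}$$

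**Lemma 8.** *Let $b^{k,a}$ be the final value of $b_\tau^{k,a}$. On $\Omega$,*
$$\sum_t\omega_t^{k,a,1}|\tilde\rho_t|\lesssim L(b^{k,a}+Q).$$

*Proof.* Fix $\theta'\in\mathcal C^k_\tau(5)$. By (T1), $|p'-\tilde p_t|\le2\eta$. By Lemma 6 and Cauchy–Schwarz, the error in Lemma 7 is
$$O(Q+\eta\sqrt{TQ})=O(Q+\sqrt T/D).$$
Test (T3) for $\theta'$ and for $\theta$ gives $|\sum_{t\le\tau}q_t^{k,a,\sigma}\delta_t|\le6b^{k,a}$. Hence
$$\Big|\sum_{t\le\tau}\omega_t^{k,a,\sigma}\bar\rho_t\Big|\lesssim b^{k,a}+Q\qquad\text{for all }\sigma. \tag{14}$$

At age $a$, (6) reads $\rho_t=(\alpha_1S_t+\alpha_2)/S_t$ with constants $\alpha_1,\alpha_2$ and $|\alpha_1|\le2\eta$. Let $\bar S_t$ be $\tilde S_t$ rounded up to a multiple of $T^{-3}$. An affine function changes sign at most once. So we can choose $\sigma$ and a global sign such that $\varepsilon_t=\pm(2\cdot\mathbf 1\{\tilde S_t\le\sigma\}-1)$ satisfies $\varepsilon_t(\alpha_1\bar S_t+\alpha_2)\ge0$ for all $t$.

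If $\varepsilon_t\rho_t<0$, then
$$|\rho_t|\le|\alpha_1|\,|1-\bar S_t/S_t|\le2\eta\big(|1-\tilde S_t/S_t|+1/T\big).$$
When clipping changes $1-\tilde S_t/S_t$, we have $\tilde y_t^2=1$. Thus every pull at age $a$ satisfies
$$|\bar\rho_t|\le\varepsilon_t\bar\rho_t+O\big(\eta|\tilde y_t|+\tilde y_t^2+1/T\big).$$
Now use (14) at $\sigma$ and at $1$, together with Lemma 6(2), to get
$$\sum_{t\le\tau}\omega_t^{k,a,1}|\bar\rho_t|\lesssim b^{k,a}+Q .$$
Finally apply Lemma 3 with (11) and $\psi_t(u)=\omega_t^{k,a,1}\min(u,2)$. ∎

#### A.5.4 Summing Over Ages

**Lemma 9.** *For each arm $k$, the final values $v^{k,a}$ satisfy $\mathbf E\sum_aa\,v^{k,a}\lesssim TL$.*

*Proof.* Let $\alpha(s)$ be the age of arm $k$ in $s$, and put $a_t=\alpha(s_t)$. For the acting model define
$$\Gamma(s)=\sum_a(a-\alpha(s))\,G[\omega^{k,a,1}](s).$$
Terms with $a<\alpha(s)$ vanish, so $0\le\Gamma\le D$ by Lemma 1. At a pull of arm $k$, (5) gives
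$$\sum_aa\,q_t^{k,a,1}\le a_t+1+\Gamma(s_t^{k,0}).$$
Since $q^2\le q$ and $\mathbf E_t(X_t-\tilde h_t)^2=h_tx_t+\tilde\delta_t^2$,
$$\mathbf E\sum_aa\,v^{k,a}\le\mathbf E\sum_{t:k_t=k}h_t(a_t+1)+\mathbf E\sum_{t:k_t=k}h_tx_t\Gamma(s_t^{k,0})+O(DQ). \tag{15}$$
The first term equals $\mathbf E\sum_{t:k_t=k}X_t(a_t+1)$. It is $O(T)$, because the ages at successive successes sum to at most $T+D+1$.

For the second term, let $\Lambda_t$ be the sum of the true $h_j$ over the recorded pulls of arm $k$. Then $\Lambda_t\le\min(D,\log(1/S_t))$. Put $\Psi_t=\Lambda_t\Gamma(s_t)\in[0,D^2]$, and define $\Psi_t^+$ as in Lemma 7. By (3),
$$\Gamma(s)\le1+\begin{cases}(1-\tilde h_k)\Gamma(s^{k,0})&\text{if }\pi(s)=k,\\ \tilde h_j\Gamma(s^{j,1})+(1-\tilde h_j)\Gamma(s^{j,0})&\text{if }\pi(s)=j\ne k.\end{cases}$$
A failure of arm $k$ adds $h_t$ to $\Lambda$, unless the next age is $D+1$, where $\Gamma=0$. Therefore
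$$\mathbf E_t\Psi_t^+-\Psi_t\ge\mathbf 1\{k_t=k\}\,h_tx_t\Gamma(s_t^{k,0})-\Lambda_t(1+D|\tilde\delta_t|).$$
The second term of (15) is thus at most $D^2\mathbf EJ+\mathbf E\sum_t\Lambda_t(1+D|\tilde\delta_t|)$. On $\Omega$ we have $\Lambda_t\le2L$, and $\Omega^c$ contributes $O(D^2)$. The total is $O(DQ+LT+LD\sqrt{TQ})$. This is $O(LT)$ because $T\ge D^2Q$. ∎

*Proof of Theorem 3.* By Cauchy–Schwarz and Lemma 9,
$$\mathbf E\sum_a\sqrt{v^{k,a}}\le\Big(\sum_{a\le D+1}\frac1a\Big)^{1/2}\Big(\mathbf E\sum_aa\,v^{k,a}\Big)^{1/2}\lesssim L\sqrt T .$$
Hence $\mathbf E\sum_ab^{k,a}\lesssim L^2\sqrt T$. By (13) and Lemma 8,
$$\mathbf E\sum_tc_t\tilde\delta_t\lesssim\kappa\big(ML^3\sqrt T+MDLQ\big).$$
The warm-up lasts $O(MD^3LQ)=O(M^2D^9L^4)$ rounds, and $D\,\mathbf EJ\lesssim Q$. Lemma 4 completes the proof. ∎

### A.6 Announced Cool-Down Durations

*Proof of Theorem 4.* By the Hoeffding and Bernstein inequalities, the true parameters always satisfy (4) with probability $1-O(1/T)$. Include this in $\Omega$ in place of (T1) and (T3). Lemma 6 remains valid, since epochs now end only through (T2) or at one of $O(ML)$ doublings. Lemma 7 and (13) use neither dropped test. It therefore suffices to bound $\mathbf E\sum_tw_t^k\tilde\rho_t$ for each arm $k$.

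Let $T_k$ be the arm's total number of pulls, and let $m_t$ count its successes before round $t$. Put $\chi_t=(S_tm_t)^{-1/2}$ when its age $a_t$ is at most $D$, and $\chi_t=0$ otherwise. For the acting candidate,
$$\rho_t=(\tilde p_t-p)\Big(1-\frac{f(a_t)}{S_t}\Big)+\tilde p_t\,\frac{f(a_t)-\tilde f_t(a_t)}{S_t}. \tag{16}$$
Since $\tilde\rho_t\le\max(\rho_t,0)\le1$, we bound the positive parts of the two terms.

In the first term, $1-f(a_t)/S_t$ is the conditional probability that the arm is active. At its $i$th active pull with $i>2D+2$, (4) gives $|\tilde p_t-p|\lesssim L/\sqrt i$ on $\Omega$. This term contributes $O(D+L\,\mathbf E\sqrt{T_k})$ in expectation.

The second term vanishes at age $D+1$. At most $2D^2$ rounds have $a_t\le D$ and $m_t\le2D$, and we discard them. In the other rounds, use $f-\tilde f\le2\sqrt f\,|\sqrt f-\sqrt{\tilde f}|$ and $f(a_t)\le S_t$. By (4), the second term is at most $O(L\tilde p_t\chi_t)$ on $\Omega$.

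To sum this, let $G=G[w^k]$ and $\Xi_t=\chi_t(G(s_t)+4)$. Define $\Xi_t^+$ at $s_{t+1}$ with the model of round $t$, but set it to zero after a success of arm $k$. We claim that
$$\Xi_t-\mathbf E_t\Xi_t^+\ge\chi_t\big(\tilde p_tw_t^k-2|\tilde\delta_t|\big). \tag{17}$$
If another arm is pulled, this follows from (3). If arm $k$ is pulled, write $G^0=G(s_t^{k,0})$. The left side is at least $\chi_t$ times
$$(\tilde p-\tilde h)w^k+(1-\tilde h-\sqrt x)G^0+4(1-\sqrt x)\ge\tilde pw^k-2\tilde h+2h,$$
which proves (17).

The jump $\Xi_{t+1}-\Xi_t^+$ is at most $5/\sqrt m$ after the $m$th success. Otherwise it is zero within an epoch and at most $\chi_{t+1}$ between epochs. Between successes, the indicator of no success so far divided by $S$ is a martingale up to age $D$. Hence $\mathbf E\sum_t\chi_t^2\le D\sum_{m\le T}1/m\lesssim DL$. Summing (17) and using Cauchy–Schwarz,
$$\mathbf E\sum_t\tilde p_tw_t^k\chi_t\lesssim\mathbf E\sqrt{T_k}+\sqrt{DL\,\mathbf E(\mathcal E+J)}\lesssim\mathbf E\sqrt{T_k}+Q .$$

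So each arm contributes $O(L\,\mathbf E\sqrt{T_k}+LQ)$. Since $\sum_k\sqrt{T_k}\le\sqrt{MT}$, inequality (13) and Lemma 4 give
$$R(T)\lesssim\kappa\big(L\sqrt{MT}+MDLQ\big),$$
which is the stated bound. ∎
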